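# Lifted TSP Inequalities Have Metric Integrality Gap at Most 3/2 − 1/7000

Claude

*Autonomous unpublished manuscript*

**Abstract**

For each fixed $k$, Carr gave a polynomial time separation algorithm for all TSP inequalities obtained by triangular lifting from $k$ nodes, and asked how tight the resulting linear program is. We prove that, for a sufficiently large absolute constant $k$, its integrality gap on metric instances is at most $3/2-1/7000$.

The proof is a deterministic polynomial time rounding algorithm, so it gives the same approximation ratio for the metric TSP. It uses neither random spanning trees nor the structure of near-minimum cuts. The bound concerns Carr's relaxation, not the subtour relaxation, and the constant $k$ is very large.

**Key words:** traveling salesman problem, lifting, local cuts, integrality gap, approximation algorithm.

## 1 Introduction

An instance of the *metric traveling salesman problem* is a complete graph $K_n=(V,E)$ with nonnegative edge lengths $d$ that obey the triangle inequality. One asks for a shortest Hamilton cycle. We write $\delta(S)$ for the set of edges with exactly one end in $S$, and $x(F)$ for $\sum_{f\in F}x_f$. The *subtour relaxation* minimizes $dx$ over the vectors $x\ge 0$ that satisfy the degree equations and

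$$x(\delta(S))\ge 2\qquad\text{for all }\emptyset\ne S\subsetneq V. \tag{1}$$

The algorithm of Christofides and Serdyukov finds a Hamilton cycle within a factor $3/2$ of this bound; see [4], [19] and [22]. Karlin, Klein and Oveis Gharan lowered the factor to $3/2-10^{-36}$; see [9], [10] and, for a deterministic algorithm, [11]. Their constant was increased to $10^{-34}$ in [8]. The strongest bound that we have found reported in the literature is $3/2-10^{-7}$, due to Gupta, Sohrabi and Tunçel; see [7].

Carr [3] studied a family of stronger relaxations. For $3\le k\le n$, his class $C(k)$ consists of the inequalities $cx\ge2$ with the following two properties:

(i) The coefficients $c$ satisfy the triangle inequality on $V$.

(ii) For some set $B$ of $k$ vertices, every Hamilton cycle on $B$ has $c$-cost at least 2.

He proved that $C(k)$ can be separated in polynomial time for each fixed $k$ [3, Theorem 10], and he asked how tight the following linear program is:

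$$\text{minimize } dx\quad\text{subject to } x\ge0\text{ and all inequalities of } C(k). \tag{2}$$

The constraints (1) belong to $C(k)$. The degree equations may be added to (2), but we will not need them.

**Theorem 1** *There are an absolute constant $k$ and a deterministic polynomial time algorithm with the following property. Given a rational metric $d$ on $n\ge k$ vertices and a rational feasible point $x$ of (2), the algorithm returns a Hamilton cycle of length at most*

$$\Big(\frac32-\frac1{7000}\Big)\,dx .$$

The ellipsoid method [6] solves (2) in polynomial time, so Theorem 1 gives a deterministic $(3/2-1/7000)$-approximation algorithm for the metric TSP. The reduction in [20] transfers any ratio to the path TSP with arbitrarily small loss. We therefore also obtain a deterministic $1.4999$-approximation for that problem.

The proof rests on a dichotomy. We sort the edges into levels of nearly equal length. Where $x$ branches richly within a level, some tree edges can be left out, because the parity correction usually restores the connection (Section 3). If this saves little, then the levels break into groups of bounded size after a cheap set of edges is deleted (Section 4). The lifted inequalities then let us choose edges in all groups at once while controlling parities (Section 5). This gives a tour of cost close to $10/7$ times $dx$ (Section 6).

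Several ingredients come from earlier work. Deleting tree edges, correcting parities and then reconnecting is the scheme of Sebő and van Zuylen [17] for the path TSP, recently sharpened by Li [13]. Parity corrections with weight $1/3$ appear in [15] and [14]. For graph metrics, Sebő and Vygen [18] balance such a correction against a saving on pendant ears, and another dichotomy appears in [16]. The members of $C(k)$ that we use are the *local cuts* of Applegate, Bixby, Chvátal and Cook [1]. Our averaging over shifts follows Baker [2].

## 2 Local Tours and Parity Corrections

A *tour* is a connected multigraph on $V$ in which all degrees are even. By the triangle inequality, a tour can be shortcut to a Hamilton cycle that is no longer. Fix a feasible point $x$ of (2). The next theorem, which implies (1), is all that we use about $x$.

**Theorem 2** *Let $\Pi$ be a partition of $V$ into at most $k$ parts. There is a random multiset $H$ of edges such that each edge $f$ has expected multiplicity at most $x_f$, and $H$ has a positive even number of edges in $\delta(S)$ whenever $S\ne\emptyset,V$ is a union of parts.*

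**Proof:** Assume that there are at least two parts. Shrink each part to a point, and let $\bar x$ be the image of $x$. We claim that $\bar x$ dominates a convex combination of tours on the parts.

If it does not, there is a vector $c\ge0$ with $c\bar x<2$ under which every such tour costs at least 2. Replacing $c$ by its shortest path distances preserves both properties. Give each edge of $K_n$ the distance between the parts of its ends, and let $B$ be a set of $k$ vertices meeting every part. Every Hamilton cycle on $B$ shrinks to a tour on the parts. We have thus found a member of $C(k)$ that $x$ violates, a contradiction.

Draw a tour from the convex combination. Replace each of its edges by an edge between the same two parts, chosen with probability proportional to $x$. The result is $H$. $\square$

Call $y\ge0$ a *correction* for a multiset $F$ if $y(\delta(S))\ge1$ whenever $F$ has an odd number of edges in $\delta(S)$. Edmonds and Johnson [5] proved the following. For any nonnegative edge weights, one can find in polynomial time an edge set that has the same odd vertices as $F$ and weighs no more than any correction for $F$. By (1), the vector $x/2$ is a correction for every $F$.

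We also use the following consequence of (1). For every partition of $V$,

$$\text{number of parts}-1\ \le\ x(\text{edges between different parts}). \tag{3}$$

Identifying vertices at distance zero preserves the conclusion of Theorem 2. We may therefore assume that $d>0$, and we scale $d$ so that $dx=1$. We write $z^+=\max(z,0)$, and $[P]$ for the indicator of a statement $P$.

## 3 Levels and Ears

For $t>0$, let $n(t)$ be the number of components formed by the edges of length at most $t$. Let $x(d>t)$ be the total $x$-value of the longer edges, and put

$$\xi(t)=x(d>t)-n(t)+1 .$$

By (3), $\xi\ge0$. A minimum spanning tree has length $\int_0^\infty (n(t)-1)\,dt=1-\Delta$, where $\Delta=\int_0^\infty\xi(t)\,dt$. The Christofides tour therefore has length at most

$$3/2-\Delta. \tag{4}$$

Let $\sigma=15/14$ and $r_i=r_0\sigma^i$ for $i\in\mathbf Z$. When $\log_\sigma r_0$ is uniform in $[0,1)$, the mean of $\sum_i r_i\xi(r_i)$ is $\Delta/\ln\sigma$. Hence we can choose $r_0$ so that

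$$\Xi:=\sum_i r_i\,\xi(r_i)\le 14.5\,\Delta . \tag{5}$$

This sum is smallest when some $r_i$ equals an edge length, so it suffices to try each edge length as $r_0$.

An edge $f$ has *level* $i$ if $r_{i-1}<d_f\le r_i$, and we then write $r(f)=r_i$. The *clusters* of level $i$ are the components formed by the edges of level at most $i$. The *cells* of level $i$ are the clusters of level $i-1$. Two cells are *adjacent* if an edge of level $i$ joins them, even if its $x$-value is zero. The cells inside one cluster thus form a connected graph. Only polynomially many levels contain edges.

Fix a cluster of level $i$. For disjoint sets $X,X'$ of its cells, let $x(X,X')$ be the value of the edges *of level $i$* between them. For a cell $u\ne V$ in a set $R$ of these cells, define

$$s(u)=x(\delta(u))-2,\qquad a_R(u)=x(\delta(u))-x(u,R-u).$$

Both numbers are nonnegative, and we extend them additively to sets of cells. By (1),

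$$x(X,R\setminus X)+a_R(X)\ge2\qquad\text{for }\emptyset\ne X\subsetneq R. \tag{6}$$

Let $R$ be connected, and let $u,v\in R$ be adjacent with $a_R(u)\le a_R(v)$. Put

$$R'=R-u-v,\qquad \pi=a_R(u)+x(u,v),\qquad s=s(u)+s(v).$$

We call $(u,v)$ an *ear* of $R$ if:

(i) $R'$ is connected, and both $u$ and $v$ have a neighbor in $R'$.

(ii) $\pi+s/5\le5/6$.

The *gain* of this ear is $g=(11-12\pi-s)/15$.

In each cluster of each level, start with $R$ equal to the set of all its cells, and remove a sequence of ears, replacing $R$ by $R'$ each time. The sequences may be empty, and Section 4 will specify them. Let $\Gamma$ be the sum of $r_i\,g$ over all removed ears, where $i$ is the level of the ear.

**Theorem 3** *One can find in polynomial time a tour of length at most $3/2-\Gamma$.*

**Proof:** We build an edge set $F$, working from the highest level down. Within a cluster, treat the ears in their order of removal. For an ear $(u,v)$, add an edge $f'$ to $F$ and keep an edge $f''$ in reserve, as follows:

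(a) If $F$ so far has an even number of edges in $\delta(u)$, let $f'$ be a shortest edge from $u$ to $v$. Let $f''$ be a shortest edge from $u\cup v$ to $R'$.

(b) Otherwise, let $f'$ be a shortest edge from $v$ to $R'$. Let $f''$ be a shortest edge from $u$ to $R'+v$.

After the last ear, add a shortest spanning tree on the remaining cells. No edge added after an ear has been treated lies in its cut $\delta(u)$. Hence the final $F$ has an odd number of edges in $\delta(u)$.

Let $D$ consist of the edges of $\delta(u)$ other than the level $i$ edges to $R'$, so that $x(D)=\pi$. For each ear, increase the weight of every edge of $D$ by $2d_{f''}$. Using the correction $x/2$, find a set $J$ with the same odd vertices as $F$ and with increased weight at most $\frac12+\sum_{\text{ears}}\pi d_{f''}$. Take $F+J$, and add two copies of $f''$ for each ear whose set $D$ meets $J$.

All degrees are now even. Since $J$ meets $\delta(u)$, either $J$ joins $u$ to $R'$ or we have added $f''$. Going backwards through the ears shows that the cells of each cluster are connected to one another. By induction on the level, we have a tour. Its length is at most

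$$d(F)+\tfrac12+\sum_{\text{ears}}\pi d_{f''}.$$

Let $F_0\subseteq F$ be the union of the spanning trees on the remaining cells. For an ear of level $i$, let $E_{uv}$ be the set of level $i$ edges that join $u$ to $v$ or join $u\cup v$ to $R'$. Fix $r_{i-1}\le t<r_i$. Partition $V$ into the removed cells of level $i$ and the components that the remaining cells form under edges of length at most $t$. Counting tree edges level by level, the number of edges of $F_0$ longer than $t$ is

$$(\text{number of parts}-1)-2\cdot(\text{number of ears of level at least } i).$$

An edge of length at most $t$ between two parts belongs to $E_{uv}$ for some ear of level $i$. Apply (3) and integrate over $t$. With $\lambda_f=r(f)-d_f\in[0,r(f)/15]$, this gives

$$d(F_0)\le 1-\sum_{\text{ears}}\Big(2r_i-\sum_{f\in E_{uv}}x_f\lambda_f\Big).$$

The tour therefore has length at most $\frac32-\sum_{\text{ears}}\big((1-\pi)r_i-\text{loss}\big)$, where

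$$\text{loss}=\sum_{f\in E_{uv}}x_f\lambda_f-\lambda_{f'}-\pi\lambda_{f''}.$$

Note that $x(u,R')=2+s(u)-\pi$ and $x(v,R')\le2+s(v)-\pi$. In case (a), the edges from $u$ to $v$ have value at most 1 and satisfy $\lambda_f\le\lambda_{f'}$. The other edges of $E_{uv}$ satisfy $\lambda_f\le\lambda_{f''}$. Thus

$$\text{loss}\le(4+s-3\pi)\,r_i/15 .$$

In case (b), the edges of $E_{uv}$ at $u$ satisfy $\lambda_f\le\lambda_{f''}$, and the others satisfy $\lambda_f\le\lambda_{f'}$. The loss is then at most $\big((2+s(u)-\pi)+(1+s(v)-\pi)\big)r_i/15$, which is no larger because $\pi\le1$. Finally, $1-\pi-(4+s-3\pi)/15=g$. $\square$

## 4 Forming Small Groups

We next partition the cells of each level into connected sets, called *groups*. For a group $G$ of level $i$, let $E_G$ be the set of level $i$ edges that join two different cells of $G$. An edge is *inner* if it lies in some $E_G$, and *outer* otherwise. Let $\mu_i$ be the $x$-value of the outer edges of level $i$, and put $\mu=\sum_i r_i\mu_i$. Note that $\mu\le\sigma$.

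We use Tutte's decomposition [21], applied to the blocks of a graph. It can be computed in polynomial time [12]. After its cycles are triangulated, it gives every connected graph a tree-decomposition with these properties:

(i) Adjacent bags share at most two nodes.

(ii) Every bag $B$ with more than three nodes has a 3-connected *torso*. The torso is the graph induced on $B$, together with an edge $uv$ whenever some component outside $B$ has neighborhood $\{u,v\}$.

**Theorem 4** *For every $\varepsilon\in(0,1)$ there is an integer $m$ such that the ears and groups can be chosen in polynomial time with the following properties. Every group $G$ has at most $m$ cells and $x(E_G)\le2m$, and*

$$\mu\le 82\,\Gamma+8.03\,\Xi+3\varepsilon .$$

**Proof:** Consider a cluster of level $i$ with $q\ge2$ cells. Let $h=a_R(R)$, where $R$ is the set of all its cells. We will delete level $i$ edges between its cells, of total value at most

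$$82\sum_{\text{ears}} g+\tfrac43(h-2)^++\tfrac52\sum_u s(u)+\varepsilon q, \tag{7}$$

and take the remaining components as groups.

We first check that (7) suffices. The number $h$ counts only ends of edges above level $i$, and every cluster other than $V$ is incident with such ends of value at least 2. So the numbers $(h-2)^+$ sum to at most $2\xi(r_i)$ over level $i$. Also, the value of the level $i$ edges inside cells, plus $\frac12\sum_u s(u)$, is at most $\xi(r_{i-1})$. Finally, a minimum spanning tree has $q-1$ edges of level $i$ in the cluster, so the numbers $r_iq$ sum to at most $2\sigma$. Hence

$$\mu\le82\Gamma+(\tfrac83+5\sigma)\,\Xi+2\sigma\varepsilon,$$

as required.

Call a cell *heavy* if $s(u)\ge4/3$. Deleting all edges at a heavy cell costs at most $2+s(u)\le\frac52s(u)$. If $q\le m$, we do this for all heavy cells, remove no ears, and are done. From now on let $q>m$. We will have $m\ge8/\varepsilon$.

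*Removing the ears.* Remove ears until there are none left. Each ear becomes a group when we delete its edges to $R'$, which have value $\ell\le4+s-2\pi$. Put

$$\Psi(R)=\tfrac43a_R(R)+\tfrac52s(R),\qquad z=\tfrac56-\pi\ge0 .$$

Since $s\le5z$, we have $g\ge(1+7z)/15$. Therefore

$$\ell+\Psi(R')-\Psi(R)\le\tfrac73\ell-\tfrac52s\le\tfrac{49}9+\tfrac{14}3z\le82g .$$

Initially $\Psi\le\frac43(h-2)^++\frac52\sum_u s(u)+\varepsilon q/3$. It now suffices to break up the final set $R$ at cost $\Psi(R)+2\varepsilon q/3$. Write $a=a_R$.

*Preparing the large bags.* Take the tree-decomposition of $R$ described above. Fix an integer $b\ge2+48/\varepsilon$, and call a bag *large* if it has at least $b$ cells. There are at most $q/(b-2)$ large bags.

Call a cell *special* if it is shared by a large bag and the next bag on a path to another large bag. In the subtree of the decomposition that spans the large bags, their average degree is at most two. So there are at most $4q/(b-2)$ special cells.

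For a large bag $B$, consider the branches of the decomposition at $B$ that contain no large bag. We call the components of $R-B$ in these branches the *attachments* of $B$. Attachments are pairwise disjoint, avoid all large bags, and have treewidth less than $b$. Only special cells of $B$ are adjacent to other components of $R-B$. Make the following deletions in order:

1. Delete all edges at heavy cells, at cost $\frac52s(u)$ each.
2. Delete all edges at the other special cells, at total cost at most $16q/(b-2)\le\varepsilon q/3$.
3. For each other cell $u$ of a large bag with $a(u)\ge1$, delete all edges at $u$. This costs at most $2+s(u)-a(u)\le a(u)+s(u)$.
4. For each other cell $u$ of a large bag that is the only neighbor of some attachment $X$, delete all edges at $u$ except those to $X$. By (6), this costs at most $s(u)+a(X)$.

Call the remaining cells of the large bags *regular*.

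*Thinning the torsos.* Let $uv$ be a torso edge between regular cells. Let $X$ be the union, possibly empty, of the attachments with neighborhood $\{u,v\}$. Put

$$c_u=x(u,X+v),\qquad c_v=x(v,X+u),\qquad c=\min(c_u,c_v).$$

We can *break* $uv$ at cost $c$, by deleting the edges counted in the smaller of these two numbers. Define

$$p_u=\min\Big\{\tfrac12,\ \Big(c-\frac{1+s(u)-a(u)}3\Big)^+\Big\},$$

and define $p_v$ in the same way.

The numbers $p_u$ sum to at most 1 over these torso edges at $u$. This is clear if at most two are positive. Otherwise it follows because $a(u)<1$ and the numbers $c_u$ sum to at most $2+s(u)-a(u)$. By integrality of the bipartite matching polytope, we can assign at most one incident torso edge to each regular cell so that breaking all unassigned edges costs at most $\sum c\,(1-p_u-p_v)$.

Put $\psi(u)=\frac23a(u)+\frac{11}{15}s(u)$. We claim that

$$c\,(1-p_u-p_v)\le c_u\psi(u)+c_v\psi(v)+\tfrac45a(X). \tag{8}$$

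Observe that $\frac12-p_u\le\big(\frac56-c+\frac{s(u)-a(u)}3\big)^+$.

Suppose first that $X=\emptyset$. Then $u$ and $v$ are adjacent and $c=x(u,v)$. The torso is 3-connected, and every component of $R-B$ has a neighbor other than $u$ and $v$. So condition (i) for an ear holds. As $R$ has no ear,

$$\tfrac56-c<\min(a(u),a(v))+\tfrac15(s(u)+s(v)).$$

This gives $1-p_u-p_v\le\psi(u)+\psi(v)$, and (8) follows.

Suppose next that $X\ne\emptyset$, say with $c=c_u$. The left side of (8) is at most

$$\tfrac13c\,(s(u)+s(v))+2c\,(\tfrac56-c)^+ .$$

The second term is at most $\frac45(1-c)^+$, since $2c^2-\frac{37}{15}c+\frac45$ has no real root. Applying (6) to $X$ and to $X+v$ gives

$$c_v\ge2-c-a(X),\qquad s(v)\ge c_v-c-a(X).$$

If $t=1-c-a(X)$ is positive, then $c_v\ge1+t$ and $s(v)\ge2t$. In all cases, therefore, $(1-c)^+\le a(X)+\frac12c_vs(v)$. This proves (8), because $\frac13+\frac25=\frac{11}{15}$.

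When we sum (8), a regular cell $u$ is charged at most

$$(2+s(u)-a(u))\,\psi(u)\le\tfrac43a(u)+\tfrac{11}{15}(2+s(u))\,s(u)\le\tfrac43a(u)+\tfrac52s(u),$$

where we used $s(u)<4/3$. No term of $\Psi(R)$ has been charged twice. The deletions in $R$ so far cost at most $\Psi(R)+\varepsilon q/3$.

*Cutting to bounded size.* The assigned torso edges form a graph with at most one cycle in each component. Every attachment is now joined to at most one cell of its bag, or to the two ends of an assigned edge. The cells outside the large bags and their attachments have been separated from these, and they induce a graph of treewidth less than $b$. So the remaining graph has treewidth at most $b+2$.

Root a tree-decomposition of this width. Repeatedly take a lowest bag whose subtree holds more than $m$ cells, isolate the cells of that bag, and set the subtree aside. This isolates at most $(b+3)q/m$ cells and leaves components with at most $m$ cells. Each isolation costs less than 4, so the total is at most $\varepsilon q/3$ once $m\ge12(b+3)/\varepsilon$. This establishes (7).

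A group with more than one cell is an ear or has no heavy cell. Hence $x(E_G)\le2m$. $\square$

## 5 Rounding over a Tree

Fix $\varepsilon$ and the groups of Theorem 4. The constants $C_1,C_2,C_3$ below depend only on $\varepsilon$. Call a group *proper* if it has at least two cells. As vertex sets, the groups form a laminar family.

In each group take a shortest spanning tree on its cells. In each cluster of level $i$, join the groups by a tree of level $i$ edges. The union is a spanning tree $T$ of $K_n$ in which every cell and every group induces a subtree.

For $r_{i-1}\le t<r_i$, split each group of level $i$ into the components that its cells form under edges of length at most $t$. The tree $T$ spans each part with edges of length at most $t$. By (3), at most $x(d>t)+\mu_i$ edges of $T$ are longer than $t$. Integration gives

$$d(T)\le1+\mu/15\le2. \tag{9}$$

Let $P_f$ be the path in $T$ between the ends of an edge $f$. Start with $A=Y=\emptyset$. While some edge $f$ has $d(P_f\setminus Y)>d_f/\varepsilon$, add $f$ to $A$ and add the edges of $P_f$ to $Y$. Then put $w_e=0$ for $e\in Y$ and $w_e=d_e$ for $e\in T\setminus Y$. We obtain

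$$d(A)\le2\varepsilon,\qquad w(P_f)\le d_f/\varepsilon\quad\text{for all } f\in E. \tag{10}$$

From now on, distances in $T$ are measured with $w$.

Let $G$ be a proper group of level $i$. In each cell of $G$, choose a maximal set of ends of edges of $E_G$ whose pairwise distances exceed $\varepsilon r_i$. We call these vertices *net points*, and write $N_G$ for the set of those chosen in $G$. Every cell of $G$ contains one.

For $f\in E_G$, round each end to a nearest point of $N_G$ in the same cell. Let $P'_f$ be the tree path between the rounded ends. This path stays inside $G$, and

$$w(P_f\,\triangle\,P'_f)\le2\varepsilon\, r(f)\le3\varepsilon d_f. \tag{11}$$

Define the *size* of $G$ to be $r_i|N_G|$.

**Theorem 5** *The sizes of all proper groups sum to at most a constant $C_1$.*

**Proof:** Root $T$. At each non-leaf vertex, mark one child edge that leads to a deepest descendant. A *branch* starts with an unmarked edge and follows marked edges down to a leaf. The branches are edge-disjoint.

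Let $u$ be a cell of a proper group $G$ of level $i$. Let $t_{i,u}$ count the branches that have their top vertex in $u$ and are longer than $\varepsilon r_i/4$. By (10), each point of $N_G\cap u$ is within $r_i/\varepsilon$ of the end in $u$ of one of the fewer than $m$ edges of $T\cap E_G$. So these points fall into at most $10m/\varepsilon^2$ classes, within each of which depths differ by at most $\varepsilon r_i/4$.

Any two points of one class both lie more than $\varepsilon r_i/4$ below their lowest common ancestor, which is in $u$. At each such ancestor, all but at most one of the child edges towards points of the class start a branch counted by $t_{i,u}$. Hence a class has at most $1+t_{i,u}$ points.

The numbers $r_i$ sum to at most $2\sigma d(T)$ over all cells of proper groups. A branch of length $\ell$ contributes at most $60\ell/\varepsilon$ to $\sum_{i,u} r_it_{i,u}$, by summing a geometric series. The theorem now follows from (9). $\square$

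Divide the levels into *windows* of $L$ consecutive levels. For any $t$, let $T_t$ be the smallest subtree of $T$ that contains all net points of levels above $t$. Let $Z_t$ consist of these net points and the vertices of degree at least three in $T_t$. Theorem 5 and a geometric series give $\sum_{t\in\mathbf Z} r_t|Z_t|\le30C_1$. Choose the offset of the windows so that this sum, restricted to the top levels of the windows, is at most $30C_1/L$.

In a window with top level $t$, *dissolve* a proper group $G$ into its single cells if either of the following holds:

(i) $G$ meets $Z_t$.

(ii) The proper groups of this window that are contained in $G$, including $G$, have total size more than $Lr_t$.

At each level $i$ of the window, we dissolve at most $|Z_t|+\Sigma/(Lr_t)$ groups, where $\Sigma$ is the total size in the window. Each adds at most $2mr_i$ to $\mu$. So $\mu$ grows by at most $30m\cdot31C_1/L$, and we choose $L$ to make this at most $\varepsilon$.

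From here on, the words group, inner and outer, and the number $\mu$, refer to the situation after dissolving. Inequality (9) remains true, and

$$\mu\le82\,\Gamma+8.03\,\Xi+4\varepsilon. \tag{12}$$

A *block* is a maximal proper group of a window. The groups *of* a block are the proper groups of the same window that it contains. Blocks of one window are vertex-disjoint. By (ii), the numbers $|N_G|$ sum to at most $L\sigma^L$ over the groups of a block.

For a multiset $F$ of inner edges, let $J(F)$ be the symmetric difference of the paths $P'_f$ with $f\in F$. For a proper group $G$ of level $i$, let $\kappa_G(F)$ be the number of components that $F\cap E_G$ forms on the cells of $G$. Put

$$\phi_G(F)=d(F\cap E_G)+2r_i(\kappa_G(F)-1),$$

$$\ell_G(x)=\sum_{f\in E_G}d_fx_f+r_i\Big(\sum_{u\in G}x(\delta(u)\setminus E_G)-2\Big),$$

where the term $-2$ is omitted if $G$ covers $V$. By (1), $\ell_G(x)\ge0$. For $e\in T$, let $\eta_e$ be the $x$-value of the outer edges $f$ with $e\in P_f$.

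The next theorem is the only place where we need more than the constraints (1).

**Theorem 6** *Let $0\le w'\le w$, and define*

$$\Phi(F)=\sum_{G\text{ proper}}\phi_G(F)+w'(J(F)).$$

*For fixed $\varepsilon$, a multiset $F$ of inner edges that minimizes $\Phi$ can be found in polynomial time. If $k$ is large enough in terms of $\varepsilon$ alone, then*

$$\min\Phi\le\sum_{G\text{ proper}}\ell_G(x)+\sum_{e\in T}w'_e\eta_e+5\varepsilon .$$

**Proof:** We express the minimization as a dynamic program on a forest. We then bound the depth of the forest, and compare the program with a random sample of bounded size, to which Theorem 2 applies.

*Types.* Let $F_B$ be the part of $F$ in the groups of a block $B$. Its *type* is the set of vertices that occur an odd number of times as rounded ends. The type determines $J(F_B)$, and the number of types is bounded. The *cost* of an attainable type is the least possible value of $\sum\phi_G$ over the groups of $B$.

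If three edges of one group have the same rounded ends, we can drop two of them without changing the type or the components. So a cheapest multiset has at most $2|N_G|^2$ edges in each $G$, and enumeration finds it in polynomial time. By Theorem 5, the largest type costs of all blocks, together with $w(T)$, sum to at most a constant $C_2$.

*The forest.* Let $U_B$ be the union of the edge sets $P'_f$ over all $f$ in the groups of $B$. A group $G$ supplies at most $|N_G|^2$ different paths. So (10), (11) and Theorem 5 give $\sum_Bw(U_B)\le C_3$.

Let $t$ be the top level of the window of $B$, and put $I_B=U_B\cap T_t$. Since $B$ avoids $Z_t$, it meets $T_t$ in a path, possibly empty, whose vertices all have degree two in $T_t$. Every path between net points of higher windows therefore contains all of $I_B$ or none of it. The same is then true of $U_{B'}$, $I_{B'}$ and $J(F_{B'})$ for every block $B'$ of a higher window.

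The *parent* of $B$ is the block $B'$ of the lowest higher window for which $U_{B'}\cap I_B\ne\emptyset$, if there is one. The parent of a tree edge $e$ is the block $B$ of the lowest window for which $e\in U_B$. Tree edges without a parent never lie in $J(F)$, and we omit them. We call the blocks and the remaining tree edges *items*.

The *bit* of a tree edge $e$ is $[e\in J(F)]$. The bit of a block $B$ is the parity of the number of $f\in F$ from higher windows with $P'_f\cap I_B\ne\emptyset$. It is zero if $B$ has no parent. For $e\in U_B$, the number of $f\in F$ from the window of $B$ or higher with $e\in P'_f$ is congruent modulo 2 to

$$[e\in J(F_B)]+[e\in I_B]\cdot\operatorname{bit}(B). \tag{13}$$

If $e$ is a child of $B$, then (13) is its bit. If a block $B_0$ is a child of $B$, then its bit is (13) for any $e\in I_{B_0}$. Thus the *state* of $B$, meaning its type and its bit, determines the bits of all its children. Let a block cost what its type costs, and let a tree edge cost $w'_e$ times its bit. Dynamic programming on this forest minimizes $\Phi$.

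*Bounding the depth.* The rest of the proof is analysis only. Let $\tau=\lceil C_3/\varepsilon\rceil$. Detach from its parent every non-root block whose depth lies in one residue class modulo $\tau$, and let the bit of each detached block be chosen freely. For some residue class, the detached blocks satisfy $\sum w(I_B)\le\varepsilon$. Let $\Phi'$ be the optimum of this relaxed program.

The bit of a tree edge $e$ is found by applying (13), always with the same $e$, to its successive ancestors until $e\notin I_B$ or there is no parent. So the relaxed program computes this bit correctly unless $e\in I_B$ for a detached $B$. Hence

$$\min\Phi\le\Phi'+\varepsilon .$$

*Sampling.* Join all roots to an artificial root of cost zero. The resulting tree has height at most $\tau+1$, and the number of states of an item is at most a constant $\nu$. Let $W_v$ be the sum of the largest costs of the items in the subtree of $v$, so that $W_v\le C_2$. Let $\varphi_v(\beta)\in[0,W_v]$ be the optimum on that subtree when its parent prescribes the bit $\beta$. For a child of the artificial root, $\varphi_v$ is simply a number. Then $\varphi_v(\beta)$ is the minimum, over the allowed states of $v$, of the cost of $v$ plus the corresponding values $\varphi_u$ of its children.

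Ignore children with $W_u=0$. Starting at the root, draw $N$ children independently with probabilities $p_u$ proportional to $W_u$. Give each draw the weight $1/(Np_u)$, and continue independently below each draw. Multiplying weights along paths and adding over repeated draws produces random multipliers $\omega_v\ge0$. They satisfy $\mathbf E\,\omega_v\le1$, and at most $(N+1)^{\tau+1}$ of them are nonzero.

Let $\tilde\varphi_v$ be the sampled version of $\varphi_v$. For a fixed state of $v$, the sampled sum of the true values $\varphi_u$ is unbiased and has standard deviation at most $W_v/\sqrt N$. Therefore

$$\mathbf E\max_\beta|\tilde\varphi_v-\varphi_v|\le\frac{\nu W_v}{\sqrt N}+\sum_{u\text{ child of }v}\mathbf E\max_\beta|\tilde\varphi_u-\varphi_u| .$$

By induction, the expected error at the root is at most $(\tau+1)\nu C_2/\sqrt N$. Choose $N$ to make this at most $\varepsilon$.

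Let $\Phi'(\omega)$ be the optimum of the relaxed program when the cost of each item $v$ is multiplied by $\omega_v$. It is at least the sampled value at the root, so

$$\Phi'\le\mathbf E\,\Phi'(\omega)+\varepsilon .$$

*Using the lifted inequalities.* Fix $\omega$. Take the cells of all groups of the sampled blocks, and one component of $T-e$ for each sampled tree edge $e$. These sets generate a partition $\Pi$ whose number of parts is bounded in terms of $\varepsilon$. Let $k$ be at least this bound, and let $H$ be given by Theorem 2. The inner edges of $H$ form a multiset $F$, which gives a solution of the relaxed program.

Let $G$ be a group of a sampled block. Each component counted by $\kappa_G(F)$, unless it covers $V$, is left by at least two edges of $H$, and these lie outside $E_G$. Hence $\phi_G(F)\le\ell_G(H)$, and $\mathbf E\,\phi_G(F)\le\ell_G(x)$.

Let $e$ be a sampled tree edge. An even number of the edges $f\in H$ have $e\in P_f$. So if $e\in J(F)$, then $H$ contains an outer edge with $e\in P_f$ or an inner edge with $e\in P_f\triangle P'_f$. The probability of this is at most $\eta_e+\eta'_e$, where $\eta'_e$ is the $x$-value of the inner edges of the second kind. It follows that

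$$\Phi'(\omega)\le\sum_B\omega_B\sum_{G\text{ of }B}\ell_G(x)+\sum_e\omega_ew'_e(\eta_e+\eta'_e).$$

Take the expectation over $\omega$. By (11), $\sum_ew'_e\eta'_e\le3\varepsilon$, and the theorem follows. $\square$

## 6 Two More Tours

In this section the constants in $O(\varepsilon)$ are absolute, and $\chi$ denotes an incidence vector.

**Theorem 7** *With $k$ as in Theorem 6, one can find in polynomial time a tour of length at most*

$$\frac{10}7+\frac{82}{35}\,\mu+\frac87\,\Xi+O(\varepsilon).$$

**Proof:** Let $x^o$ be the restriction of $x$ to the outer edges, so that $dx^o\le\mu$. Put

$$\Lambda=\sum_{e\in T\setminus Y}d_e\big((1-2\eta_e)^+\big)^2 .$$

We construct one tour that is short when $\Lambda$ is small, and one that is short when $\Lambda$ is large. For a vector $z$ and an edge $e\in T$, write $z\langle e\rangle=\sum_{f:\,e\in P_f}z_f$.

*The first tour.* Let

$$z=\chi^A+4x^o+\sum_{e\in T\setminus Y}(1-4\eta_e)^+\chi^e .$$

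Then $z\langle e\rangle\ge1$ for every $e\in T$. A cut with an odd number of edges of $T$ either has at least three of them or is the cut defined by a single tree edge. So $\frac13\chi^T+\frac23z$ is a correction for $T$. Since $(1-4\eta)^+\le((1-2\eta)^+)^2$, we obtain a tour of length at most

$$\tfrac43d(T)+\tfrac83\mu+\tfrac23\Lambda+O(\varepsilon). \tag{14}$$

*The second tour.* Now let $z=\chi^A+2x^o$ and $\zeta_e=\min(1,z\langle e\rangle)$. Thus $\zeta_e=1$ on $Y$, and $\zeta_e=\min(1,2\eta_e)$ elsewhere. Apply Theorem 6 with $w'_e=d_e(1-\zeta_e)$, and let $F$ be the minimizer.

Make $F$ connected by adding doubled edges at each level, first inside the groups and then between the groups of each cluster. This changes no parities. If level $i$ has $n_i$ groups, the resulting multigraph has length at most

$$\sum_{G\text{ proper}}\phi_G(F)+2\sum_ir_i\big(n_i-n(r_i)\big).$$

At a level $i$ with at least two cells, the values $x(\delta(u)\setminus E_G)$ sum to at most $2\mu_i+2x(d>r_i)$ over all cells. Each group with a single cell contributes at least 2 to this sum. Therefore

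$$\sum_{G\text{ proper}}\ell_G(x)+2\sum_ir_i\big(n_i-n(r_i)\big)\le(1-dx^o)+2\mu+2\Xi. \tag{15}$$

Let $J^*$ be the symmetric difference of the unrounded paths $P_f$ with $f\in F$. It has the same odd vertices as $F$. By (11),

$$w'(J^*)\le w'(J(F))+3\varepsilon d(F).$$

The last term is $O(\varepsilon)$, because $d(F)\le\Phi(F)$ is bounded by an absolute constant. Define

$$y=\tfrac12z+\sum_{e\in T}\Big(\tfrac12\zeta_e+(1-\zeta_e)[e\in J^*]\Big)\chi^e .$$

We claim that $y$ is a correction for $F$. If $F$ has an odd number of edges in $\delta(S)$, then $\delta(S)$ contains some $e\in J^*$. For each $f$ with $e\in P_f$, either $f\in\delta(S)$ or $P_f$ contains a second edge of $\delta(S)$. Hence

$$z(\delta(S))+\sum_{e'\in T\cap\delta(S),\ e'\ne e}\zeta_{e'}\ge\zeta_e .$$

It follows that $y(\delta(S))\ge(1-\frac12\zeta_e)+\frac12\zeta_e=1$, which proves the claim.

Combining Theorem 6, (15) and the length of $y$, we obtain a tour of length at most

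$$1+2\mu+2\Xi+\sum_{e\in T}d_e\Big(\tfrac12\zeta_e+(1-\zeta_e)\eta_e\Big)+O(\varepsilon).$$

The expression in parentheses equals $\frac12$ on $Y$, and $\frac12-\frac12((1-2\eta_e)^+)^2$ elsewhere. So this bound is

$$1+2\mu+2\Xi+\tfrac12d(T)-\tfrac12\Lambda+O(\varepsilon). \tag{16}$$

Add $3/7$ times (14) to $4/7$ times (16). The terms in $\Lambda$ cancel, so the shorter of the two tours has length at most

$$\tfrac47+\tfrac67d(T)+\tfrac{16}7\mu+\tfrac87\Xi+O(\varepsilon).$$

Inequality (9) completes the proof. $\square$

**Proof of Theorem 1:** Let $\gamma=1/7000$. Compute the Christofides tour and the tours of Theorems 3 and 7, and shortcut the shortest of them.

If $\Delta\ge\gamma$, we are done by (4). If $\Gamma\ge\gamma$, we are done by Theorem 3. Otherwise (5) and (12) give

$$\Xi\le14.5\,\gamma,\qquad\mu\le198.5\,\gamma+4\varepsilon .$$

Since $\frac32-\frac{10}7=500\gamma$, the tour of Theorem 7 then has length at most

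$$\tfrac{10}7+482\gamma+O(\varepsilon)=\tfrac32-18\gamma+O(\varepsilon).$$

Fix a rational $\varepsilon$ small enough that the last term is at most $17\gamma$. This fixes $k$, and every step of the construction is deterministic and takes polynomial time. $\square$

## 7 Conclusion

Theorem 1 gives a worst-case guarantee of the kind that Carr asked for, valid on all metrics. It does not determine the integrality gap of (2), and we have not optimized the constants. The value of $k$ and the exponent in the running time are far too large for computation.

Two questions remain. The gap of (2) does not increase with $k$, so it tends to a limit. Is this limit below $4/3$? Also, the lifted inequalities enter our proof only through Theorem 6, and that theorem could tolerate a small constant error. Is there a substitute for it that uses only the constraints (1)? Such a substitute would carry the argument over to the subtour relaxation.

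## References

[1] D. Applegate, R. Bixby, V. Chvátal, W. Cook (2001). TSP cuts which do not conform to the template paradigm. In *Computational Combinatorial Optimization*, LNCS 2241, 261–303.

[2] B. Baker (1994). Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM* **41**, 153–180.

[3] R. Carr. Separation and lifting of TSP inequalities. Manuscript, GSIA, Carnegie Mellon University.

[4] N. Christofides (1976). Worst-case analysis of a new heuristic for the travelling salesman problem. Report 388, GSIA, Carnegie Mellon University.

[5] J. Edmonds, E. L. Johnson (1973). Matching, Euler tours and the Chinese postman. *Mathematical Programming* **5**, 88–124.

[6] M. Grötschel, L. Lovász, A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

[7] S. Gupta, M. Sohrabi, L. Tunçel (2026). Bound for the metric TSP, as quoted in Appendix C of *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence*, arXiv:2612.35578.

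[8] L. Gurvits, N. Klein, J. Leake (2024). From trees to polynomials and back again: new capacity bounds with applications to TSP. *ICALP proceedings*.

[9] A. Karlin, N. Klein, S. Oveis Gharan (2021). A (slightly) improved approximation algorithm for metric TSP. *STOC proceedings*.

[10] A. Karlin, N. Klein, S. Oveis Gharan (2022). A (slightly) improved bound on the integrality gap of the subtour LP for TSP. *FOCS proceedings*.

[11] A. Karlin, N. Klein, S. Oveis Gharan (2022). A (slightly) improved deterministic approximation algorithm for metric TSP. arXiv:2212.06296.

[12] J. Hopcroft, R. Tarjan (1973). Dividing a graph into triconnected components. *SIAM Journal on Computing* **2**, 135–158.

[13] H. Li (2026). The integrality gap for Path TSP is 3/2. arXiv:2612.22861.

[14] T. Mömke, O. Svensson (2016). Removing and adding edges for the traveling salesman problem. *Journal of the ACM* **63**.

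[15] C. Monma, B. Munson, W. Pulleyblank (1990). Minimum-weight two-connected spanning networks. *Mathematical Programming* **46**, 153–171.

[16] S. Oveis Gharan, A. Saberi, M. Singh (2011). A randomized rounding approach to the traveling salesman problem. *FOCS proceedings*.

[17] A. Sebő, A. van Zuylen (2019). The salesman's improved paths through forests. *Journal of the ACM* **66**.

[18] A. Sebő, J. Vygen (2014). Shorter tours by nicer ears. *Combinatorica* **34**, 597–629.

[19] A. Serdyukov (1978). On some extremal walks in graphs (in Russian). *Upravlyaemye Sistemy* **17**, 76–79.

[20] V. Traub, J. Vygen, R. Zenklusen (2020). Reducing Path TSP to TSP. *STOC proceedings*.

[21] W. T. Tutte (1966). *Connectivity in Graphs*. University of Toronto Press.

[22] L. Wolsey (1980). Heuristic analysis, linear programming and branch and bound. *Mathematical Programming Study* **13**, 121–134.
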